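# ONE ROUND SUFFICES: A SHORT PROOF OF THE $2-o(1)$ INTEGRALITY GAP FOR VERTEX COVER IN $LS_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiou, Magen, Pitassi, and Tourlakis proved that for every fixed $\epsilon>0$, the Vertex Cover relaxation on $n$-vertex graphs has integrality gap at least $2-\epsilon$ after $\Omega(\sqrt{\log n/\log\log n})$ rounds of the Lovász–Schrijver semidefinite system $LS_+$. We give a short, self-contained proof of their theorem, on the same graphs and with no loss in the parameters. The main step holds for every graph and involves no estimates: if $0<\lambda\le1$ and the fractional independent set with all coordinates $\lambda/2$ survives one round, then the one with all coordinates $\lambda^r/2$ survives $r$ rounds. A single explicit matrix therefore suffices. We also replace the Frankl–Rödl theorem by a rank argument modulo 2. As a by-product, for every fixed $\epsilon>0$ and infinitely many $n$, the gap $2-\epsilon$ persists for $\Omega(\sqrt{\log n})$ rounds.

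**Key words.** vertex cover, integrality gap, lift-and-project, forbidden Hamming distance

**AMS subject classifications.** 68Q17, 90C22, 05D05

## 1. Introduction.

The Vertex Cover problem asks for a smallest set of vertices that touches all edges of a graph. Its standard linear relaxation is within a factor 2 of the optimum, and a recent preprint of OpenAI [15] shows that achieving any smaller constant factor is NP-hard. Integrality gaps give unconditional bounds for specific relaxations. Arora et al. [1] began their study for the systems $LS$ and $LS_+$ of Lovász and Schrijver [13], which strengthen a relaxation round by round with linear and semidefinite constraints, respectively.

Goemans and Kleinberg [9] obtained a gap of $2-\epsilon$ for the basic semidefinite program, and a construction of Charikar [3] gives the same gap for one round of $LS_+$. For linearly many rounds, Schoenebeck, Trevisan, and Tulsiani obtained $2-\epsilon$ in $LS$ [17] and $7/6-\epsilon$ in $LS_+$ [16]. The first tight gap for many rounds of $LS_+$ is due to Georgiou, Magen, Pitassi, and Tourlakis [8]. It concerns the graph $G_m^\gamma$ on $\{-1,1\}^m$ whose edges are the pairs at Hamming distance $(1-\gamma)m$. Their main theorem assumes that $m$ is large, that $\gamma\ge12\sqrt{(\log m)/m}$, that $\gamma m$ and $1/\gamma$ are even, and that $\epsilon>5\gamma$ is small. It gives a gap of at least $2-4\epsilon-2/m$ after $\lfloor\epsilon/(6\gamma)\rfloor-1$ rounds.

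The proof in [8] builds new semidefinite solutions in every round. It uses a sequence of polynomials of degree about $2m/\gamma$, estimates their coefficients from a linear system, and tracks the slack, or *saturation*, of the edge constraints. The integral optimum is bounded using the forbidden intersection theorem of Frankl and Rödl [6].

We show that the many-round lower bound follows formally from a one-round lower bound, on any graph and with no saturation assumption (Lemma 3). To our knowledge this reduction is new. What remains is to check one matrix (Lemma 4) and to bound the independence number, which we do from scratch (Lemma 2). Theorem 1 combines these lemmas and contains the theorem of [8]. Beyond elementary linear algebra and counting, we use only the Schur product theorem and the binomial tail bound.

Several ingredients have earlier sources. The polynomial in Lemma 4 is Charikar's [3], and its estimate along an edge follows [8]. The idea of shrinking the vectors and giving each a private orthogonal component is mentioned in [8, section 4.2] as another way to gain saturation. Lemmas 3 and 5 turn that device into a general statement about the operator $N_+$. The threshold rounding in Lemma 3 is a form of half-integrality [14] and is closely related to the decomposition of saturated vectors in [17]. The rank argument is the method of Frankl and Wilson [7]; see also Frankl [5]. Keevash and Long [12] deduced the Frankl–Rödl theorem from [7] by splitting the forbidden distance, using dependent random choice and sums of almost equal primes. We also split the distance, but need only division by a power of two and inclusion–exclusion.

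**Organization of the paper.** Section 2 fixes notation and states the tools, and section 3 explains the idea. Section 4 proves the main theorem. Section 5 comments on the scope of the method. The independence bound is proved in Appendix A.

## 2. Definitions, notation, and tools.

**2.1. The Lovász–Schrijver system.** Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. The standard basis of $\mathbb R^{n+1}$ is $\mathbf e_0,\dots,\mathbf e_n$, and $\mathbf 1\in\mathbb R^n$ is the all-1 vector. We write PSD for symmetric positive semidefinite.

DEFINITION 1. *Let $K\subseteq\mathbb R^{n+1}$ be a convex cone. A $K$-matrix is a PSD matrix $Y$ with*
$$Y\mathbf e_i\in K\quad\text{and}\quad Y(\mathbf e_0-\mathbf e_i)\in K\qquad\text{for all } i\in V.$$
*It is a protection matrix if also $Y_{ii}=Y_{0i}$ for all $i\in V$. The convex cone $N_+(K)$ consists of the vectors $Y\mathbf e_0$, where $Y$ is a protection matrix.*

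Adding the two displayed vectors gives $Y\mathbf e_0\in K$, so $N_+(K)\subseteq K$. We write $N_+^r$ for the $r$-fold iterate of $N_+$.

The vertex cover and independent set cones are
$$\begin{aligned}
VC(G)&=\{\mathbf y:\ 0\le y_i\le y_0\ \ (i\in V),\quad y_j+y_k\ge y_0\ \ (jk\in E)\},\\
IS(G)&=\{\mathbf x:\ 0\le x_i\le x_0\ \ (i\in V),\quad x_j+x_k\le x_0\ \ (jk\in E)\}.
\end{aligned}$$
The *integrality gap* of $N_+^r(VC(G))$ is the size of a minimum vertex cover divided by the minimum of $\sum_{i\in V}y_i$ over the vectors of this cone with $y_0=1$. We will work with independent sets, and put
$$C_r=N_+^r(IS(G)),\qquad P_r=\{\mathbf x\in\mathbb R^n:(1,\mathbf x)\in C_r\}.$$
Every vector of $C_r$ is a nonnegative multiple of some $(1,\mathbf x)$ with $\mathbf x\in P_r$.

**2.2. Substitutions.** A *substitution* is a linear map $T$ of $\mathbb R^{n+1}$ such that $(T\mathbf x)_0=x_0$ and each other coordinate $(T\mathbf x)_i$ is one of the linear forms $x_i$, $x_0-x_i$, $0$, $x_0$. Invariance properties of the following kind go back to [13].

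LEMMA 1. *Let $T$ be a substitution and let $K,K'$ be convex cones with $TK\subseteq K'$. Then $TN_+^r(K)\subseteq N_+^r(K')$ for all $r\ge0$.*

*Proof.* By induction it suffices to treat $r=1$. Let $Y$ be a protection matrix over $K$. The matrix $Y'=TYT^\top$ is PSD, and $Y'\mathbf e_0=TY\mathbf e_0$. For $i\in V$, the vector $\mathbf w=T^\top\mathbf e_i$ is one of $\mathbf e_i$, $\mathbf e_0-\mathbf e_i$, $\mathbf 0$, $\mathbf e_0$. In each case $Y\mathbf w$ and $Y(\mathbf e_0-\mathbf w)$ lie in $K$. Their images under $T$, which are $Y'\mathbf e_i$ and $Y'(\mathbf e_0-\mathbf e_i)$, therefore lie in $K'$. In each case we also have $Y'_{0i}-Y'_{ii}=\mathbf w^\top Y(\mathbf e_0-\mathbf w)=0$. ∎

FACT 1. *For every graph $G$ and every $r\ge0$ the following hold.*

1. (Complementing.) *If $\mathbf x\in P_r$, then $(1,\mathbf 1-\mathbf x)\in N_+^r(VC(G))$.*
2. (Overwriting.) *Let $S,Z\subseteq V$ be disjoint, with all neighbors of $S$ in $Z$, and let $c\in[0,1]$. A vector $\mathbf x\in C_r$ remains in $C_r$ when its coordinates in $S$ are replaced by $cx_0$ and those in $Z$ by $0$.*

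Indeed, complementing is a substitution that maps $IS(G)$ into $VC(G)$. Overwriting with $c\in\{0,1\}$ is a substitution that maps $IS(G)$ into itself, and the other values of $c$ follow by convexity.

**2.3. Frankl–Rödl graphs.**

DEFINITION 2. *A pair $(m,\gamma)$ is admissible if $0<\gamma\le1/10$ and both $\gamma m$ and $1/\gamma$ are positive even integers. The graph $G_m^\gamma$ has the $n=2^m$ points of $\{-1,1\}^m$ as vertices. Its edges are the pairs that differ in exactly $(1-\gamma)m$ coordinates.*

The *density* $\mu(B)$ of a subset $B$ of a cube is the fraction of the cube that it occupies. The next bound is proved in Appendix A.

LEMMA 2. *Let $(m,\gamma)$ be admissible and let $\ell$ be an integer with $1\le\ell\le1/\gamma$. Every independent set of $G_m^\gamma$ has density at most $1/\ell+\ell e^{-\gamma^2m/2}$.*

## 3. Overview of the proof.

Suppose that the first round shrinks $P_0$ by no more than a factor $\lambda$, meaning that $\lambda P_0\subseteq P_1$. We would like to apply $N_+$ to both sides and obtain $\lambda P_1\subseteq P_2$, then $\lambda P_2\subseteq P_3$, and so on.

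The only obstacle is the condition $Y_{ii}=Y_{0i}$. Scaling the vertex variables by $\lambda$ multiplies its left side by $\lambda^2$ and its right side by $\lambda$. For independent sets, however, this condition can be exchanged for the condition that $Y_{jk}=0$ on edges, which is unaffected by scaling. After this exchange the induction is immediate.

To start the induction, half-integrality reduces $\lambda P_0\subseteq P_1$ to the single statement $\frac\lambda2\mathbf 1\in P_1$. On $G_m^\gamma$, one matrix proves this statement with $\lambda=1/(1+12\gamma)$.

## 4. Main theorem.

LEMMA 3. *Let $G$ be any graph, let $0<\lambda\le1$, and suppose that $\frac\lambda2\mathbf 1\in P_1$. Then $\lambda P_r\subseteq P_{r+1}$ for all $r\ge0$. In particular, $\frac{\lambda^r}{2}\mathbf 1\in P_r$.*

LEMMA 4. *If $(m,\gamma)$ is admissible and $G=G_m^\gamma$, then $\frac1{2+24\gamma}\mathbf 1\in P_1$.*

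We first deduce the theorem from these lemmas.

THEOREM 1. *Let $(m,\gamma)$ be admissible with $\gamma\ge\sqrt{2(\ln m)/m}$. For every integer $r\ge0$, the integrality gap of $N_+^r(VC(G_m^\gamma))$ is at least $2-(24r+4)\gamma$. In particular, it is at least $2-4\epsilon$ whenever $0\le r\le\lfloor\epsilon/(6\gamma)\rfloor-1$.*

This contains Theorem 1 of [8]. The lower bound on $\gamma$ assumed there is stronger than ours, and $5\gamma<\epsilon\le1/2$ forces $\gamma<1/10$.

*Proof.* Put $\lambda=1/(1+12\gamma)$. Lemmas 3 and 4 give $\frac{\lambda^r}2\mathbf 1\in P_r$. By complementing, and since $\lambda^r\ge1-12\gamma r$, the relaxation has value at most $n(1-\lambda^r/2)\le\frac n2(1+12\gamma r)$. Let $\alpha$ be the largest density of an independent set. For every admissible pair, the gap is thus at least
$$\frac{2(1-\alpha)}{1+12\gamma r}\ \ge\ 2-2\alpha-24\gamma r. \tag{1}$$
The hypothesis on $\gamma$ gives $e^{-\gamma^2m/2}\le1/m\le\gamma^2$. Hence Lemma 2 with $\ell=1/\gamma$ yields $\alpha\le2\gamma$. ∎

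Another choice of parameters removes the $\log\log n$ from the number of rounds.

COROLLARY 1. *For every $0<\epsilon<1$ there is $c_\epsilon>0$ such that, for infinitely many $n$, some $n$-vertex graph has integrality gap at least $2-\epsilon$ after $\lfloor c_\epsilon\sqrt{\log_2 n}\rfloor$ rounds of $LS_+$.*

*Proof.* Let $\ell=\lceil8/\epsilon\rceil$ and $b=\lceil4\ln\ell\rceil$. For any even $L\ge\max(10,\ell)$, the pair $m=bL^2$, $\gamma=1/L$ is admissible. Lemma 2 gives $\alpha\le2/\ell\le\epsilon/4$. So (1) is at least $2-\epsilon$ for $r\le\epsilon L/48$, where $L=\sqrt{(\log_2n)/b}$. ∎

**4.1. Removing the diagonal condition.** The proofs of Lemmas 3 and 4 both use the following description of a round. A matrix $X$ *vanishes on edges* if $X_{jk}=0$ for all $jk\in E$.

LEMMA 5. *For every graph and every $r\ge0$, a vector lies in $C_{r+1}$ if and only if it equals $X\mathbf e_0$ for some $C_r$-matrix $X$ that vanishes on edges.*

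*Proof.* Let $Y$ be a protection matrix over $C_r$ and let $jk\in E$. Since $Y\mathbf e_j\in C_r\subseteq C_0$, we have $0\le Y_{jk}\le Y_{0j}-Y_{jj}=0$. So $Y$ vanishes on edges.

Conversely, let $X$ be a $C_r$-matrix that vanishes on edges. From $X\mathbf e_i\in C_0$ we get $X_{ii}\le X_{0i}$. Form $Y$ by raising each diagonal entry $X_{ii}$, $i\in V$, to $X_{0i}$. Then $Y$ is PSD and $Y\mathbf e_0=X\mathbf e_0$. For $i\in V$, both required vectors arise by overwriting vectors of $C_r$.

- $Y\mathbf e_i$ is $X\mathbf e_i$ with coordinate $i$ replaced by coordinate $0$. Take $S=\{i\}$ and $c=1$, and let $Z$ be the set of neighbors of $i$, on which $X\mathbf e_i$ is already zero.
- $Y(\mathbf e_0-\mathbf e_i)$ is $X(\mathbf e_0-\mathbf e_i)$ with coordinate $i$ set to zero. Take $S=\emptyset$ and $Z=\{i\}$.

Hence $Y$ is a protection matrix over $C_r$. ∎

**4.2. Proof of Lemma 3: From one round to many.** We use induction on $r$. For $r=0$, let $\mathbf x\in P_0$. Choose $\tau$ uniformly from $[0,\frac12]$ and put
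$$S=\{j:x_j>\tfrac12+\tau\},\qquad Z=\{j:x_j<\tfrac12-\tau\}.$$
The edge constraints place all neighbors of $S$ in $Z$. Overwriting $\frac\lambda2\mathbf 1$ by $\lambda$ on $S$ and by $0$ on $Z$ therefore gives a random point of $P_1$. With probability $|2x_j-1|$, its $j$th coordinate has moved by $\lambda/2$, upward if $x_j>\frac12$ and downward if $x_j<\frac12$. Its mean is thus $\frac\lambda2+\frac\lambda2(2x_j-1)=\lambda x_j$. By convexity, $\lambda\mathbf x\in P_1$.

For the inductive step let $D=\operatorname{diag}(1,\lambda,\dots,\lambda)$, so that the hypothesis $\lambda P_r\subseteq P_{r+1}$ reads $DC_r\subseteq C_{r+1}$. Take $\mathbf x\in C_{r+1}$ and write $\mathbf x=X\mathbf e_0$ as in Lemma 5. The matrix $X'=DXD$ is PSD and vanishes on edges. For $i\in V$, the vectors
$$X'\mathbf e_i=\lambda DX\mathbf e_i,\qquad X'(\mathbf e_0-\mathbf e_i)=DX(\mathbf e_0-\mathbf e_i)+(1-\lambda)DX\mathbf e_i$$
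lie in $DC_r\subseteq C_{r+1}$. Lemma 5 now gives $D\mathbf x=X'\mathbf e_0\in C_{r+2}$, which completes the induction. The last assertion of the lemma follows because $\frac12\mathbf 1\in P_0$. ∎

**4.3. Proof of Lemma 4: One round.** Let $\mathbf w_i\in\{-1,1\}^m$ be the point corresponding to vertex $i$. For $i,j\in V$ define
$$s_{ij}=\frac{\mathbf w_i\cdot\mathbf w_j}{(1-2\gamma)m},\qquad A_{ij}=f(s_{ij}),\qquad\text{where } f(s)=\frac{s+\gamma s^{1/\gamma}}{1-\gamma}.$$
The matrix $(s_{ij})$ is a Gram matrix. By the Schur product theorem, entrywise products of PSD matrices are PSD, so $A$ is PSD. Since $1/\gamma$ is even, $f$ is convex, with $f'(-1)=0$ and $f(-1)=-1$. Also $s_{jk}=-1$ on edges. Hence
$$A_{ij}\ge-1\ \text{ for all } i,j\in V,\qquad A_{jk}=-1\ \text{ for all } jk\in E. \tag{2}$$

For an edge $jk$, the vector $\mathbf w_j+\mathbf w_k$ has $\ell_1$-norm $2\gamma m$, so $|s_{ij}+s_{ik}|\le2\gamma/(1-2\gamma)$ for every $i$. Moreover, every $|s_{ij}|$ is at most $1/(1-2\gamma)$. Therefore, for all $i\in V$ and $jk\in E$,
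$$|A_{ij}+A_{ik}|\le\frac{2\gamma}{1-\gamma}\Big[(1-2\gamma)^{-1}+(1-2\gamma)^{-1/\gamma}\Big]\le\frac{2\gamma}{0.9}\big[1.25+1.25^{10}\big]<24\gamma. \tag{3}$$
The middle inequality holds because $\gamma\le1/10$ and both terms in the bracket increase with $\gamma$. (The logarithm of the second is $\sum_{a\ge1}2^a\gamma^{a-1}/a$.)

Put $p=1/(2+24\gamma)$ and
$$X=\begin{pmatrix}1\\ p\mathbf 1\end{pmatrix}\begin{pmatrix}1\\ p\mathbf 1\end{pmatrix}^{\!\top}+p^2\begin{pmatrix}0&0\\0&A\end{pmatrix}.$$
This matrix is PSD, and it vanishes on edges by (2). For $i\in V$ we have $X\mathbf e_i=p\,(1,\mathbf z)$ and $X(\mathbf e_0-\mathbf e_i)=(1-p)(1,\mathbf z')$, where
$$z_j=p(1+A_{ij}),\qquad z'_j=\frac{p(1-z_j)}{1-p}=p\Big(1-\frac p{1-p}A_{ij}\Big).$$
By (3) and $p/(1-p)\le1$, each of $\mathbf z$ and $\mathbf z'$ sums to at most $p(2+24\gamma)=1$ on every edge. By (2), $\mathbf z\ge\mathbf 0$. Every vertex has a neighbor, so $\mathbf z\le\mathbf 1$, and this in turn gives $\mathbf 0\le\mathbf z'\le\mathbf 1$. Thus $X$ is a $C_0$-matrix, and Lemma 5 gives $(1,p\mathbf 1)=X\mathbf e_0\in C_1$. ∎

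## 5. Discussion and open problems.

Lemma 3 uses nothing about the graph or about the form of the one-round solution. If a graph has independent sets of density at most $\alpha$ and satisfies $\frac{1-\delta}2\mathbf 1\in P_1$ for some $0<\delta<1$, then the calculation in (1) gives a gap of at least $2-2\alpha-2\delta r$ after $r$ rounds. This raises a question about a single round: for fixed small $\alpha$, how small can $\delta$ be on $n$ vertices?

The induction relies on the fact that in $LS_+$ the different columns of a matrix are protected independently of one another. It does not directly apply to systems that require consistency between these choices. Benabbas et al. [2] obtained a tight gap for six levels of the semidefinite Sherali–Adams system, and it would be interesting to find an analogue of Lemma 3 there. For fixed $\gamma$, Kauers et al. [11] showed that sum-of-squares proofs of degree $O(1/\gamma)$ certify that independent sets in $G_m^\gamma$ have density $o(1)$.

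For fixed $\gamma$, Lemma 2 is much weaker than the exponential bound of [6]. It also does not count edges, as the density theorem of Benabbas, Hatami, and Magen does (see [4, 11]). The weaker bound costs nothing in Theorem 1, because an error of $O(\gamma)$ is already incurred in each round.

On the other hand, Lemma 2 gives density $o(1)$ for admissible pairs as soon as $\gamma\to0$ and $\gamma^2m\to\infty$. A side remark in [8, Appendix A] asserts that this requires $\gamma=\Omega(\sqrt{(\log m)/m})$. The binomial estimate in that remark omits a factor of order $m^{-1/2}$, which accounts for the difference.

## Appendix A. Proof of Lemma 2.

We use the binomial tail bound [10]: for $a\ge0$,
$$\sum_{j\le d/2-a}\binom dj\le2^de^{-2a^2/d}.$$
We first treat distances that are divisible by a large power of two.

LEMMA 6. *Let $h$ and $\kappa$ be positive integers, let $d=2h+\kappa$, and suppose that some power of two $q>\kappa/2$ divides $h$. If no two points of $B\subseteq\{-1,1\}^d$ are at distance $2h$, then $\mu(B)\le2e^{-\kappa^2/(2d)}$.*

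*Proof.* Split $B$ by the parity of the number of entries equal to $-1$, and let $B'$ be either part. For $\mathbf u,\mathbf v\in B'$, half the Hamming distance is the integer $z=(d-\mathbf u\cdot\mathbf v)/4$. It satisfies $0\le z\le d/2<h+q$ and $z\ne h$. Consider the polynomial
$$g(z)=\binom{z-1}{h-1}=\frac{(z-1)(z-2)\cdots(z-h+1)}{(h-1)!}$$
of degree $h-1$. We have $g(0)=\pm1$, and $g(z)=0$ for integers $0<z<h$. For integers $h<z<h+q$, the number $zg(z)=h\binom zh$ is divisible by $q$ while $z$ is not, so $g(z)$ is even.

The $B'\times B'$ matrix with entries $g((d-\mathbf u\cdot\mathbf v)/4)$ is therefore congruent to the identity modulo 2. Its determinant is odd, so its real rank is $|B'|$. Since the coordinates of $\mathbf v$ are $\pm1$, each row, as a function of $\mathbf v$, is a linear combination of multilinear monomials of degree less than $h=d/2-\kappa/2$. Hence
$$|B'|\le\sum_{j<h}\binom dj\le2^de^{-\kappa^2/(2d)}.$$
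Adding the bounds for the two parts proves the lemma. ∎

*Proof of Lemma 2.* Put $\kappa=\gamma m$, and let $q$ be the power of two with $\kappa/2<q\le\kappa$. Both $\kappa$ and $m=\kappa/\gamma$ are even, so we can write
$$(m-\kappa)/2=h+t,\qquad q\mid h,\qquad 0\le t<q.$$
Here $h>0$ because $m\ge10\kappa$. Since $\ell t\le\kappa/\gamma=m$, there are pairwise disjoint sets $J_1,\dots,J_\ell$ of $t$ coordinates each (all empty if $t=0$). Let $I$ be an independent set, and let $I_a$ be the image of $I$ under flipping the signs in $J_a$.

Fix $a\ne b$, and fix the values of the coordinates in $J_a\cup J_b$. This leaves a subcube of dimension $m-2t=2h+\kappa$. Suppose that two points $\mathbf u,\mathbf v\in I_a\cap I_b$ of this subcube were at distance $2h$. Flipping $\mathbf u$ on $J_a$ and $\mathbf v$ on $J_b$ would give two points of $I$ at distance $2h+2t=(1-\gamma)m$, which is impossible. So Lemma 6 applies in every such subcube, and averaging over the subcubes gives
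$$\mu(I_a\cap I_b)\le2e^{-\kappa^2/(2m)}=2e^{-\gamma^2m/2}.$$
By inclusion–exclusion,
$$1\ \ge\ \sum_a\mu(I_a)-\sum_{a<b}\mu(I_a\cap I_b)\ \ge\ \ell\,\mu(I)-\ell^2e^{-\gamma^2m/2}.$$
Dividing by $\ell$ completes the proof. ∎
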